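\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\pspace}{\textsc{PSpace}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Pas}{\mathsf{Pas}}
\newcommand{\Imp}{\mathsf{Imp}}
\newcommand{\Piv}{\mathrm{Piv}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Threshold for Safe Scheduling of\\ Coupled Linear-Rate Multi-Mode Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A controller that keeps a linear-rate multi-mode system inside a box can be found in polynomial time, but the variables of that model do not interact. We scale the box to a unit cube and allow interactions whose total strength is at most a fraction $\gamma<1$ of each variable's own rate. For explicitly listed modes, we give a polynomial-time algorithm that either proves that no safe controller exists, or returns a periodic controller that costs no more than any safe one and leaves the box by at most $\gamma/(1-\gamma)+\eps$. This constant is exact: for every smaller positive tolerance the problem is \pspace-complete, even though no dwell time is prescribed. If the interactions do not depend on the mode, as for the walls of a building, the same jump occurs at $\gamma$. We also find the exact thresholds for the long-run violation in two classes where the dependence of the rates on the mode is bounded.
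\end{abstract}

\section{Introduction}

The peak demand of a building can be lowered by making its heaters and air-conditioning units take turns. The schedule has to keep every room within its comfort interval, and it has to be computable for buildings with many rooms. These two requirements are hard to reconcile, because methods that explore the state space take time exponential in the number of rooms.

Nghiem et al.\ \cite{NBPM11} studied this problem for thermally independent zones. Wojtczak \cite{Woj13} generalised their model to linear-rate multi-mode systems (MMS), where in mode $m$ each variable obeys $\dot x_i=b^m_i-a^m_ix_i$. He showed that safe controllability from the interior of a box depends only on the frequencies with which the modes can be used. Linear programming then gives a safe controller, which cycles quickly through the modes. Interactions between zones were left there as future work.

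Real rooms share walls, so we allow a full matrix in each mode. Frequencies no longer tell the whole story: fast alternation between two modes with safe equilibria can be unsafe. We therefore ask how far outside the comfort intervals an efficient algorithm must be allowed to go, given that a perfectly safe schedule exists. The answer turns out to be an explicit constant that does not depend on the number of zones. Linear programming and fast cycling attain it, and any improvement is \pspace-hard.

\vspace{1em}
\noindent{\bf Related work}.
The closest work is \cite{Woj13}, whose limit-frequency argument and treatment of peak costs we reuse. The \pspace-hardness result of that paper needs a prescribed minimum dwell time, whereas our controllers may switch as fast as they like. Constant-rate systems were solved in \cite{ATW12}. Schedulability conditions for interacting zones with a mode-independent state matrix appear in \cite{NBMP12}.

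Our linear program keeps the first moments of the occupation measures used for switched systems in \cite{HDC13}. Its variant for implicit modes uses McCormick's inequalities \cite{McC76}, which were applied to bilinear optimal control in, e.g., \cite{LM24}. These relaxations are standard. Our contribution is their exact guarantee and the proof that it cannot be beaten efficiently. Grid abstractions of contracting switched systems \cite{GPT10} reach any precision at exponential cost, and our \pspace{} upper bound follows that approach. For continuous-time switched linear systems, stability under all switching signals is NP-hard to check \cite{GO09}, and uniform stability was recently shown undecidable \cite{SLL27}. Those results do not apply here, as our systems contract under every controller. We know of no earlier tight approximability bound for this class.

The lower bound borrows several ideas from complexity theory. We use Shen's version \cite{She92} of Shamir's interactive proof \cite{Sha92}, through what is now called round-by-round soundness \cite{CCH19}. Such proof systems were used for hardness of approximation in \cite{CFLS95}. We encode transcripts by local distributions as in \cite{SA90}, and decode short lists of assignments in the spirit of work on promise constraint satisfaction \cite{AGH17,BK22}. Turning a bad example for a relaxation into a matching hardness result is the theme of \cite{Rag08}, though we need no conjecture.

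\vspace{1em}
\noindent{\bf Results}.
We measure the {\em overshoot} of a variable in units of the width of its safe interval. The {\em coupling} $\gamma<1$ bounds the total influence of the other variables relative to a variable's own rate. A system is {\em passive} if its interaction coefficients do not depend on the mode. The {\em spread} and the {\em leak ratio} measure how much the rates vary between modes; all definitions are in Section~\ref{sec:model}. Let
\[
\rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \rho(\infty)=1 .
\]
Our main result is that the task of telling safely controllable systems from those that force a long-run overshoot above a fixed $\theta>0$ is in P for $\theta\ge\theta^*$ and \pspace-complete for $\theta<\theta^*$, where $\theta^*$ is as follows.
\begin{center}
\begin{tabular}{|l|l|l|c|}
\hline
Class & Modes & Conditions besides coupling $\le\gamma$ & $\theta^*$\\
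\hline
$\Gen(\gamma,\infty)$ & explicit & none & $\gamma/(1-\gamma)$\\
$\Gen(\gamma,\kappa)$ & explicit & spread $\le\kappa$ & $\rho(\kappa)\,\gamma/(1-\gamma)$\\
$\Pas(\gamma)$ & explicit & passive & $\gamma$\\
$\Imp(\gamma,\kappa)$ & implicit & passive, leak ratio $\le\kappa$ & $\rho(\kappa)\,\gamma$\\
\hline
\end{tabular}
\end{center}
When there is no finite bound $\kappa$, the same thresholds hold for the overshoot measured from time $0$. As an illustration, take a building in $\Imp(\frac15,4)$ whose comfort intervals are $4^\circ$C wide. A long-run error arbitrarily close to $\frac4{15}{}^\circ$C can be guaranteed in polynomial time, while guaranteeing $\frac14{}^\circ$C is \pspace-hard.

Section~\ref{sec:safe} presents the algorithm and the lower bound. The latter is the main technical contribution: it makes a hierarchy of time scales play the rounds of an interactive proof. This needs rates of very different magnitudes, so we also show that the problem remains NP-hard below $\theta^*$ when all numbers are written in unary. Section~\ref{sec:optimal} adds costs and implicitly given modes, and Section~\ref{sec:conclusion} lists what remains open.

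\section{Coupled Multi-Mode Systems}
\label{sec:model}

By $\norm\cdot$ we denote the maximum norm and the matrix norm it induces. All distances are taken in this norm. Input numbers are rational and, unless stated otherwise, written in binary.

\begin{definition}
A {\em coupled MMS} consists of a finite nonempty set $M$ of modes, a number $N$ of variables, and for each $m\in M$ a matrix $A^m\in\mathbb Q^{N\times N}$ and a vector $b^m\in\mathbb Q^N$. In mode $m$ the state evolves according to $\dot x=b^m-A^mx$.
\end{definition}

A {\em controller} is a sequence $\sigma=\langle(m_1,t_1),(m_2,t_2),\ldots\rangle$ of modes and positive delays with $\sum_kt_k=\infty$. We write $\sigma(t)$ for its mode at time $t$. As in \cite{Woj13}, it is {\em feasible} if $\inf_kt_k>0$, and {\em safe} from $x_0$ if the trajectory from $x_0$ never leaves the safe set $S$. The safe set is a box with nonempty interior. We shift and scale the variables so that $S=[0,1]^N$, and all parameters below refer to these coordinates. Let $S_\theta=[-\theta,1+\theta]^N$. The {\em overshoot} of $\sigma$ from $x_0$ is $\sup_t\mathrm{dist}(x(t),S)$, and its {\em long-run overshoot} is $\limsup_{t\to\infty}\mathrm{dist}(x(t),S)$.

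\begin{definition}
A system has {\em coupling} at most $\gamma<1$ if for all $m$ and $i$
\[
A^m_{ii}>0\quad\text{and}\quad \sum_{j\ne i}|A^m_{ij}|\le\gamma A^m_{ii}.
\]
The {\em leak} of variable $i$ in mode $m$ is $a^m_i=A^m_{ii}-\sum_{j\ne i}|A^m_{ij}|$. The system
\begin{itemize}
\item has {\em spread} at most $\kappa$ if, for all $i\ne j$, the numbers $A^m_{ij}/A^m_{jj}$ $(m\in M)$ are all zero, or are all of one sign and within a factor $\kappa$ of each other;
\item is {\em passive} if the off-diagonal entries of $A^m$ do not depend on $m$;
\item has {\em leak ratio} at most $\kappa$ if $a^m_i\le\kappa a^{m'}_i$ for all $i,m,m'$.
\end{itemize}
The bound $\kappa=\infty$ imposes no condition.
\end{definition}

Coupling $0$ is the model of \cite{Woj13}. In a building with equally wide comfort intervals, the off-diagonal entries describe the internal walls, and the leak describes the exchange of heat with the outside and with the supplied air.

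Modes are {\em explicit} if they are listed in the input. They are {\em implicit} if the input lists $D$ {\em devices}, where device $d$ has a set $M_d$ of settings and each setting $c$ comes with a matrix $A^{d,c}$ and a vector $b^{d,c}$. Then $M=M_1\times\dots\times M_D$, $A^m=\sum_dA^{d,m_d}$ and $b^m=\sum_db^{d,m_d}$. This completes the definition of the classes in the table.

A {\em frequency vector} is a probability distribution $f$ on $M$. We write $A^f=\sum_mf(m)A^m$ and $b^f=\sum_mf(m)b^m$, and call $\dot x=b^f-A^fx$ the {\em averaged system}. Let $\Lambda=\max_m\norm{A^m}$ and $\lambda=\min_{m,i}a^m_i>0$. All leaks of $A^f$ are at least $\lambda$. If $\dot\xi=-A(t)\xi+g(t)$ and all leaks of $A(t)$ are at least $\lambda$, then the upper right derivative of $\norm\xi$ is at most $-\lambda\norm\xi+\norm g$. Therefore
\begin{equation}\label{eq:contr}
\norm{\xi(t)}\le e^{-\lambda t}\norm{\xi(0)}+\frac1\lambda\sup_{t'\le t}\norm{g(t')}.
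\end{equation}
In particular, every averaged system converges to its unique equilibrium, and the long-run overshoot does not depend on $x_0$.

\begin{definition}[$\theta$-Safe Controllability]
Given a system and $x_0\in S$, answer YES if there is a feasible safe controller from $x_0$. Answer NO if the infimum of the long-run overshoot over all feasible controllers exceeds $\theta$. Otherwise either answer is allowed. The {\em strict} version uses the overshoot from $x_0$ in place of the long-run overshoot.
\end{definition}

Any algorithm for the strict version also solves the ordinary one. The next example shows the effect that makes both versions hard.

\begin{example}\label{ex}
Consider two rooms whose comfort interval, $18$--$22^\circ$C, is scaled to $[0,1]$.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Mode & $\dot x_1$ & $\dot x_2$ & Equilibrium\\
\hline
$0$ & $-x_1$ & $1+x_1/2-x_2$ & $(0,1)$\\
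$1$ & $4-4x_1$ & $1/2+x_1/2-x_2$ & $(1,1)$\\
\hline
\end{tabular}
\end{center}
This system is passive, with coupling $\frac12$ and leak ratio $4$. Both equilibria are safe. However, if mode $1$ has frequency $\frac13$, the averaged system converges to $(\frac23,\frac76)$. The overshoot is $\frac16=\frac12\rho(4)$. Without coupling, a mixture of modes with safe equilibria always has a safe equilibrium.
\end{example}

\section{Safe Schedulability}
\label{sec:safe}

\begin{theorem}\label{thm:main}
Fix a rational $\gamma\in(0,1)$, $\kappa\in[1,\infty]$ and $\theta>0$. Consider one of the classes $\Gen(\gamma,\kappa)$, $\Pas(\gamma)$ and $\Imp(\gamma,\kappa)$, and let $\theta^*$ be $\rho(\kappa)\gamma/(1-\gamma)$, $\gamma$ and $\rho(\kappa)\gamma$, respectively. On this class, $\theta$-safe controllability is in {\rm P} if $\theta\ge\theta^*$ and is \pspace-complete if $\theta<\theta^*$. For $\Gen(\gamma,\infty)$, $\Pas(\gamma)$ and $\Imp(\gamma,\infty)$ the same holds for the strict version.
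\end{theorem}

The polynomial-time bounds are Theorems~\ref{thm:alg} and~\ref{thm:implicit}, membership in \pspace{} is Theorem~\ref{thm:member}, and hardness is Theorem~\ref{thm:hard}. We begin with a system that has explicit modes and coupling at most $\gamma$.

\begin{definition}
A frequency vector $f$ is {\em balanced} if there are points $z^m\in S$ such that $\sum_mf(m)(b^m-A^mz^m)=0$.
\end{definition}

The substitution $y^m=f(m)z^m$ turns this condition into the linear constraints
\begin{equation}\label{eq:LP}
\sum_mf(m)=1,\qquad 0\le y^m_i\le f(m),\qquad \sum_m\big(f(m)b^m-A^my^m\big)=0 .
\end{equation}
For $\gamma=0$ the balanced vectors are the good vectors of \cite{Woj13}.

\begin{theorem}\label{thm:nec}
If some controller is safe from some state, then there is a balanced frequency vector.
\end{theorem}
\begin{proof}
Let $T_k=t_1+\dots+t_k$, and let $I^m_k$ be the set of times in $[0,T_k]$ spent in mode $m$. Put $f_k(m)=|I^m_k|/T_k$ and $y^m_k=\frac1{T_k}\int_{I^m_k}x(t)\,dt$. These satisfy the first two conditions of \eqref{eq:LP}, and
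\[
\sum_m\big(f_k(m)b^m-A^my^m_k\big)=\frac{x(T_k)-x(0)}{T_k}\longrightarrow0 .
\]
So every limit point of the bounded sequence $(f_k,y_k)$ solves \eqref{eq:LP}.\qed
\end{proof}

For the converse we need to know how far reweighting can move a mean. The constant $\rho(\kappa)$ below is the one in Birkhoff's contraction theorem \cite{Bir57}.

\begin{lemma}\label{lem:tilt}
Let $1\le\kappa<\infty$. If $u,u'\in[0,1]$ and $u'(1-u)\le\kappa u(1-u')$, then $u'-u\le\rho(\kappa)$. Consequently, a weighted mean of numbers in $[0,1]$ changes by at most $\rho(\kappa)$ when the weights are multiplied by positive factors that are within a factor $\kappa$ of each other.
\end{lemma}
\begin{proof}
Let $v=1+(\kappa-1)u$. The hypothesis says that $u'\le\kappa u/v$, which settles the case $\kappa=1$. For $\kappa>1$,
\[
\frac{\kappa u}v-u=\frac{\kappa+1-v-\kappa/v}{\kappa-1}\le\frac{(\sqrt\kappa-1)^2}{\kappa-1}=\rho(\kappa).
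\]
If $u$ is the mean of the $z_k$ with weights $w_k$, then $u:(1-u)=\sum w_kz_k:\sum w_k(1-z_k)$. Reweighting changes this ratio by a factor of at most $\kappa$ in either direction.\qed
\end{proof}

\begin{theorem}\label{thm:suff}
Let $f$ be balanced and let $x^*$ be the equilibrium of its averaged system.
\begin{enumerate}
\item[(a)] Every trajectory of the averaged system from $S$ stays in $S_{\gamma/(1-\gamma)}$. If the spread is at most $\kappa$, then $x^*\in S_{\rho(\kappa)\gamma/(1-\gamma)}$.
\item[(b)] If the system is passive, every such trajectory stays in $S_\gamma$. If in addition the leak ratio is at most $\kappa$, then $x^*\in S_{\rho(\kappa)\gamma}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The averaged system can be written as $\dot x=-\sum_mf(m)A^m(x-z^m)$. By Nagumo's theorem (see \cite{Bla99}), a box is invariant if the vector field has no outward component on any of its faces. We check the upper faces; the lower ones are symmetric. A nonempty invariant box contains $x^*$, so the case $\kappa=\infty$ needs no separate argument.

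(a) Let $\theta=\gamma/(1-\gamma)$. If $x\in S_\theta$ and $x_i=1+\theta$, then $x_i-z^m_i\ge\theta$ and $|x_j-z^m_j|\le1+\theta$. Hence
\[
\dot x_i\le\sum_mf(m)A^m_{ii}\big(-\theta+\gamma(1+\theta)\big)=0,
\]
and $S_\theta$ is invariant.

Now let $\kappa<\infty$. Let $\tilde z_j$ be the mean of the $z^m_j$ with weights $f(m)A^m_{jj}$. For $i\ne j$ with $A^f_{ij}\ne0$, let $z_{ij}$ be their mean with weights $f(m)|A^m_{ij}|$; otherwise put $z_{ij}=\tilde z_j$. By Lemma~\ref{lem:tilt}, $|z_{ij}-\tilde z_j|\le\rho(\kappa)$. The equilibrium equations are
\[
A^f_{ii}(x^*_i-\tilde z_i)=-\sum_{j\ne i}A^f_{ij}(x^*_j-z_{ij}).
\]
They give $\norm{x^*-\tilde z}\le\gamma(\norm{x^*-\tilde z}+\rho(\kappa))$. The claim follows, since $\tilde z\in S$.

(b) Write $A^m=C+\mathrm{diag}(a^m)$, where $C$ does not depend on $m$ and $C_{ii}=\sum_{j\ne i}|C_{ij}|$. Let $\bar z=\sum_mf(m)z^m$ and $\bar a=\sum_mf(m)a^m$. This time let $\tilde z_i$ be the mean of the $z^m_i$ with weights $f(m)a^m_i$. Then $\bar z,\tilde z\in S$, and the averaged system is
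\begin{equation}\label{eq:passive}
\dot x=-C(x-\bar z)-\mathrm{diag}(\bar a)(x-\tilde z).
\end{equation}
For $r\ge\norm{\tilde z-\bar z}$ consider the box $Y_r=\{x\in S_{\gamma r}:\norm{x-\bar z}\le r\}$, which contains $\bar z$. On $Y_r$ we have
\[
\dot x_i\le C_{ii}\,r-C_{ii}(x_i-\bar z_i)-\bar a_i(x_i-\tilde z_i).
\]
The right-hand side is at most $0$ if $x_i=\bar z_i+r$. If $x_i=1+\gamma r$, it is at most $C_{ii}r-(C_{ii}+\bar a_i)\gamma r\le0$. So $Y_r$ is invariant. The choice $r=1$ gives the first claim, because $S\subseteq Y_1$. Lemma~\ref{lem:tilt} allows the choice $r=\rho(\kappa)$, which gives the second.\qed
\end{proof}

To turn frequencies into a controller we use a standard averaging estimate, which is proved in Appendix~\ref{app:avg}.

\begin{lemma}\label{lem:avg}
Let $s>0$ and let $f_0,f_1,\ldots$ be frequency vectors. Let $y$ follow the averaged system of $f_k$ during $[ks,(k+1)s]$, and suppose that $\norm{b^m-A^my(t)}\le V$ for all $m$ and $t$. Let $\sigma$ spend time $sf_k(m)$ in mode $m$ during that interval. Then its trajectory from $y(0)$ satisfies $\norm{x(t)-y(t)}\le6\Lambda Vs/\lambda$ for all $t$.
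\end{lemma}

\begin{algorithm}[t]
\caption{Finds a nearly safe controller or proves that no safe one exists.}\label{alg}
\KwIn{A system with explicit modes and coupling at most $\gamma$, and a rational $\eps>0$.}
Solve the linear program \eqref{eq:LP}. If it has no solution, {\bf return} NO\;
Let $V:=\max_m\norm{b^m}+\Lambda/(1-\gamma)$ and $s:=\eps\lambda/(6\Lambda V)$\;
{\bf return} the periodic controller that cycles through the modes with $f(m)>0$ and stays in mode $m$ for time $sf(m)$\;
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} runs in time polynomial in the sizes of the system and of $\eps$. If it returns NO, then no controller is safe from any state. Otherwise it returns a feasible controller. From every $x_0\in S$, the overshoot of this controller exceeds the bounds on trajectories in Theorem~\ref{thm:suff} by at most $\eps$, and its long-run overshoot exceeds the bounds on $x^*$ by at most $\eps$. In particular, the polynomial-time claims of Theorem~\ref{thm:main} hold for $\Gen$ and $\Pas$.
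\end{theorem}
\begin{proof}
A solution of \eqref{eq:LP} of polynomial size can be found in polynomial time, and the answer NO is correct by Theorem~\ref{thm:nec}. By Theorem~\ref{thm:suff}(a), the averaged trajectory from $x_0$ has norm at most $1/(1-\gamma)$. So Lemma~\ref{lem:avg} applies with the chosen $V$, and the true trajectory stays within $\eps$ of the averaged one. Since $\eps$ is arbitrary, solvability of \eqref{eq:LP} implies that the relevant infimum of overshoots is at most $\theta^*$. For $\theta\ge\theta^*$ it therefore suffices to answer YES exactly when \eqref{eq:LP} is solvable.\qed
\end{proof}

Smaller tolerances can be reached by searching an exponentially large grid; see Appendix~\ref{app:member}.

\begin{theorem}\label{thm:member}
For all $\gamma<1$ and $\theta>0$, strict $\theta$-safe controllability of systems with coupling at most $\gamma$ and explicit or implicit modes is in \pspace.
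\end{theorem}

We now show that such a search cannot be avoided, in the complexity-theoretic sense, for any tolerance below $\theta^*$.

\begin{theorem}\label{thm:hard}
Fix a class as in Theorem~\ref{thm:main} and a rational $\theta\in(0,\theta^*)$. From a quantified Boolean formula $\psi$ one can compute in polynomial time a system in this class and a point $x_0$ in the interior of $S$ such that:
\begin{enumerate}
\item[(a)] if $\psi$ is true, then some periodic controller is safe from $x_0$;
\item[(b)] if $\psi$ is false, then no trajectory, under any controller, stays in $S_\theta$ throughout a time interval of length $1$.
\end{enumerate}
All off-diagonal entries are nonpositive, and the variables interact only within groups of constant size. For $\Pas$ and $\Imp$ the groups have size at most two.
\end{theorem}

In case (b) every controller has long-run overshoot at least $\theta$. Applying the theorem with a tolerance strictly between the given one and $\theta^*$ thus gives the hardness claims of Theorem~\ref{thm:main}.

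\begin{proof}{\em (Sketch; the full proof is in Appendix~\ref{app:hard}.)}
We use two kinds of component. A {\em monitor} is an uncoupled variable that enforces a linear equation on the mode frequencies over all sufficiently long time windows. A {\em trap} is a system like that of Example~\ref{ex}. It tolerates slow switching between its two modes, but leaves $S_\theta$ if they are finely mixed in a proportion close to a certain $p$.

The intended controller runs through all transcripts of an interactive proof of $\psi$, with the challenges of later rounds changing much faster than those of earlier ones. Monitors check the computation of the verifier and the uniformity of the challenges. They see only a few symbols at a time, so a mixture of inconsistent local views could satisfy them.

To prevent this, we attach traps of many speeds to every local event. In most windows of a suitable length, no event can then have frequency close to $p$. In such a window a short list of genuine partial transcripts determines which events have frequency above $p$. If $\psi$ is false, we find nested windows, one for each round, in which the transcripts that carry a false claim stay above this barrier. Each round loses a little frequency, but the forbidden gap around $p$ restores the loss. The last window yields an accepted transcript that the verifier must reject.\qed
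\end{proof}

The same components give the following result, which is proved in Appendix~\ref{app:np}.

\begin{theorem}\label{thm:np}
For each class of Theorem~\ref{thm:main} and each $\theta\in(0,\theta^*)$, $\theta$-safe controllability is {\rm NP}-hard even if all numerators and denominators are written in unary.
\end{theorem}

\section{Optimal Schedulability}
\label{sec:optimal}

Suppose that mode $m$ costs $\pi(m)\ge0$ per time unit. Following \cite{Woj13}, the {\em average cost} of a controller is $\limsup_k\sum_{i\le k}\pi(m_i)t_i/\sum_{i\le k}t_i$, and its {\em peak cost} is $\max_k\pi(m_k)$. Its {\em weighted cost} is a given nonnegative combination of the two.

\begin{theorem}\label{thm:cost}
For explicit modes and coupling at most $\gamma$, the guarantees of Theorem~\ref{thm:alg} can be met in polynomial time by a controller whose weighted cost is at most that of every controller that is safe from some state.
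\end{theorem}
\begin{proof}
For each value $\bar\pi$ taken by $\pi$, minimise $\sum_mf(m)\pi(m)$ subject to \eqref{eq:LP}, using only the modes of cost at most $\bar\pi$. Build a controller from each optimum as in Algorithm~\ref{alg}. Its average cost is the value of the program and its peak cost is at most $\bar\pi$. Return the one with the least weighted cost, or NO if none of the programs is solvable.

Let $\sigma$ be safe, with peak cost $\bar\pi$. The limit point $f$ in the proof of Theorem~\ref{thm:nec} uses only modes of cost at most $\bar\pi$. Moreover, $\sum_mf(m)\pi(m)$ is a limit point of the sequence whose $\limsup$ is the average cost of $\sigma$. So the controller built for $\bar\pi$ is at least as good as $\sigma$ in both costs.\qed
\end{proof}

With implicit modes the program \eqref{eq:LP} has exponential size. For passive systems a smaller one suffices.

\begin{theorem}\label{thm:implicit}
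Given a system in $\Imp(\gamma,\kappa)$ and a rational $\eps>0$, one can in polynomial time either show that no controller is safe from any state, or find a periodic controller with overshoot at most $\gamma+\eps$ from every $x_0\in S$ and long-run overshoot at most $\rho(\kappa)\gamma+\eps$. If the cost of a mode is the sum of the costs of its settings, the average cost of this controller is at most that of every safe one. In particular, the polynomial-time claims of Theorem~\ref{thm:main} hold for $\Imp$.
\end{theorem}
\begin{proof}
The numbers $a^-_i=\min_ma^m_i$ and $a^+_i=\max_ma^m_i$ can be computed device by device, and so can $\lambda$, $\Lambda$ and $V$. The unknowns of the program are a distribution $f_d$ on each $M_d$, a point $\bar z\in S$ and a vector $w$. The mean leak $\bar a$, the mean $\bar b$ of $b^m$ and the mean cost are affine functions of the $f_d$. With $C$ as in \eqref{eq:passive}, we minimise the mean cost subject to
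\[
\bar b=C\bar z+w,\qquad a^-_i\bar z_i\le w_i\le a^+_i\bar z_i,\qquad a^-_i(1-\bar z_i)\le\bar a_i-w_i\le a^+_i(1-\bar z_i).
\]
As in Theorems~\ref{thm:nec} and~\ref{thm:cost}, a safe controller yields a solution of no greater cost: take a limit point of the frequencies of the settings and of the time averages of $x(t)$ and $a^{\sigma(t)}_ix_i(t)$.

Conversely, given a solution, put $\tilde z_i=w_i/\bar a_i\in[0,1]$. We have
\[
w_i(1-\bar z_i)\le a^+_i\bar z_i(1-\bar z_i)\le\kappa\,\bar z_i(\bar a_i-w_i)
\]
for finite $\kappa$, and likewise $\bar z_i(\bar a_i-w_i)\le\kappa w_i(1-\bar z_i)$. So Lemma~\ref{lem:tilt} gives $\norm{\tilde z-\bar z}\le\rho(\kappa)$, which is trivial for $\kappa=\infty$. Let every device cycle through its settings with frequencies $f_d$ and the common period $s$ of Algorithm~\ref{alg}. One period consists of at most $\sum_d|M_d|$ timed actions, and the averaged system is \eqref{eq:passive}. The proofs of Theorems~\ref{thm:suff}(b) and~\ref{thm:alg} now apply.\qed
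\end{proof}

\section{Conclusions}
\label{sec:conclusion}

The method of \cite{Woj13}, a linear program followed by fast cycling, extends to diagonally dominant systems with interacting zones. It loses nothing in cost and an explicit constant in safety. In each of our three classes, no polynomial-time method has a better worst-case guarantee unless $\mathrm P=\pspace$.

Some cases remain open. For passive systems with explicit modes and leak ratio at most $\kappa<\infty$, we have the upper bound $\rho(\kappa)\gamma$ but no matching lower bound, because our construction with explicit modes increases the leak ratio. For finite $\kappa$ we have not determined the threshold of the strict version. Finally, as in \cite{Woj13}, our controllers may switch very often, and the model has no disturbances.

\newpage
\noindent{\Large\bf Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:avg}}
\label{app:avg}

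Let $y_k=y(ks)$. For $t\in[ks,(k+1)s]$ define
\[
G(t)=\int_{ks}^t\big((b^{\sigma(t')}-A^{\sigma(t')}y_k)-(b^{f_k}-A^{f_k}y_k)\big)\,dt' .
\]
This function vanishes at both ends of each interval, so it is continuous, and $\norm G\le2Vs$. The function $\xi=x-y-G$ satisfies $\xi(0)=0$ and
\[
\dot\xi=-A^{\sigma(t)}\xi-A^{\sigma(t)}G-(A^{\sigma(t)}-A^{f_k})(y-y_k).
\]
As $\norm{y-y_k}\le Vs$, the last two terms have total norm at most $4\Lambda Vs$. By \eqref{eq:contr} and $\lambda\le\Lambda$, we get $\norm{x-y}\le2Vs+4\Lambda Vs/\lambda\le6\Lambda Vs/\lambda$.\qed

\section{Proof of Theorem~\ref{thm:member}}
\label{app:member}

We may assume that $\theta$ is rational. In this proof $\Lambda$ may be any upper bound on the norms $\norm{A^m}$, and we use $\lambda=(1-\gamma)\min_{m,i}A^m_{ii}$, with $\gamma$ rounded up to a rational below $1$. Let $V$ bound $\norm{b^m-A^mx}$ for all $m$ and all $x\in S_1$. Such numbers are computable in polynomial time, also for implicit modes. Put $c_0=\Lambda V+\Lambda+2$. Choose the reciprocal $h$ of an integer, of polynomial size, such that
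\[
Vh\le1,\qquad\lambda h\le1,\qquad h^2+4c_0h/\lambda+Vh\le\theta .
\]
A trajectory that starts in $S$ moves by at most $Vh$ in time $h$. If it uses the modes with frequencies $f$ during that time, then
\begin{equation}\label{eq:euler}
\norm{x(h)-x(0)-h(b^f-A^fx(0))}\le\Lambda Vh^2 .
\end{equation}

Consider the graph on $S\cap h^2\mathbb Z^N$ with an edge from $y$ to $y'$ whenever $\norm{y'-y-h(b^f-A^fy)}\le c_0h^2$ for some frequency vector $f$. Testing an edge is a linear program in $f$, or in its marginals if the modes are implicit. Let $y_0$ be a vertex within $h^2$ of $x_0$. We answer YES if an infinite path starts at $y_0$. By Savitch's theorem this can be checked in polynomial space.

If a safe controller exists, rounding its states $x(kh)$ to the grid gives such a path, by \eqref{eq:euler}. Conversely, let $y_0,y_1,\ldots$ be an infinite path. Fix one witness $f$ for each edge of the graph, and traverse an edge by spending time $hf(m)$ in each mode $m$. This controller is feasible, as there are finitely many edges. Started at $y_k$, its $k$-th step would end within $2c_0h^2$ of $y_{k+1}$. By \eqref{eq:contr}, the errors $\delta_k=\norm{x(kh)-y_k}$ therefore satisfy $\delta_{k+1}\le e^{-\lambda h}\delta_k+2c_0h^2$. Since $1-e^{-\lambda h}\ge\lambda h/2$, we get $\delta_k\le h^2+4c_0h/\lambda$. During the $k$-th step the state is within $\delta_k+Vh\le\theta$ of $S$.\qed

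\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

Fix the class and a rational $\theta\in(0,\theta^*)$. A {\em constant} is a quantity that depends on these alone.

\subsection{Traps}

A {\em trap} is given by rational square matrices $A^\circ,\Delta^0,\Delta^1$, rational points $z^0,z^1$ and a number $p\in(0,1)$. Its two modes $m\in\{0,1\}$ have $A^m=A^\circ+\Delta^m$ and $b^m=A^mz^m$. It is driven by two inputs $w_0,w_1\ge0$ through
\begin{equation}\label{eq:trap}
\dot x=-A^\circ x+w_0(b^0-\Delta^0x)+w_1(b^1-\Delta^1x).
\end{equation}
Thus the inputs $(1,0)$ and $(0,1)$ select the two modes.

\begin{lemma}\label{lem:trap}
There is a trap with the following properties.
\begin{enumerate}
\item[(T0)] The pair $A^0,A^1$ satisfies the conditions of the class. For $\Gen$ and $\Pas$, so does the triple $A^\circ$, $A^\circ+D\Delta^0$, $A^\circ+D\Delta^1$ for every $D\ge1$.
\item[(T1)] For each $m$, the trajectory of mode $m$ from $z^{1-m}$, together with its limit $z^m$, lies in the interior of $S$.
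\item[(T2)] The equilibrium $x^*$ for the frequencies $(1-p,p)$ lies outside $S_\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We start from a chain of $N_0$ variables. For $\delta>0$ and numbers $\omega^m_k\ge1$, let mode $m$ be
\[
\dot x_k=\delta^k\omega^m_k\big(\gamma(x_{k-1}-z^m_{k-1})-(x_k-z^m_k)\big),\qquad k=1,\dots,N_0,
\]
where the term with $\gamma$ is omitted for $k=1$. Write this as $\dot x=-Q^m(x-z^m)$. Let $\langle z_i\rangle_k$ be the mean of $z^0_i$ and $z^1_i$ with weights $(1-p)\omega^0_k$ and $p\,\omega^1_k$. The equilibrium of the mixture does not depend on $\delta$ and is given by
\begin{equation}\label{eq:chain}
x^*_1=\langle z_1\rangle_1,\qquad x^*_k=\langle z_k\rangle_k+\gamma\big(x^*_{k-1}-\langle z_{k-1}\rangle_k\big).
\end{equation}
Below, $q>1$ is a rational with $q^2\le\kappa$, where $\kappa=\infty$ for $\Pas$. The number $\rho'=(q-1)/(q+1)$ can be made arbitrarily close to $\rho(\kappa)$.

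For $\Gen$, choose $q$ and $N_0$ with $\rho'(\gamma+\dots+\gamma^{N_0-1})>\theta$, and let $p=\frac12$. Put $(\omega^m_k,z^m_k)=(q,1)$ if $m\equiv k\pmod2$ and $(\omega^m_k,z^m_k)=(1,0)$ otherwise, except that $z^0_{N_0}=z^1_{N_0}=1$. For $2\le k\le N_0$ we have $\langle z_{k-1}\rangle_{k-1}=\frac q{q+1}$ and $\langle z_{k-1}\rangle_k=\frac1{q+1}$. So the numbers $u_k=x^*_k-\langle z_k\rangle_k$ satisfy $u_1=0$ and $u_k=\gamma(u_{k-1}+\rho')$. Hence $x^*_{N_0}=1+u_{N_0}>1+\theta$. Since $Q^m_{k,k-1}/Q^m_{k-1,k-1}=-\gamma\delta q^{\pm1}$, the spread is $q^2$.

For $\Pas$ and $\Imp$, choose $q$ with $\gamma\rho'>\theta$. Let $N_0=2$, $p=\frac1{q+1}$, $z^m=(m,1)$, $\omega^1_1=q^2$ and $\omega^0_1=\omega^0_2=\omega^1_2=1$. Then $\langle z_1\rangle_1=\frac q{q+1}$ and $\langle z_1\rangle_2=\frac1{q+1}$, so $x^*_2=1+\gamma\rho'>1+\theta$.

In both cases, move $z^0$ and $z^1$ slightly into the interior of $S$, keeping (T2). Next we choose $\delta$. Along the trajectory in (T1), put $\xi=x-z^m$, so that $|\xi_k(0)|\le1$. Variation of constants gives $\int_0^\infty|\xi_k|\le\delta^{-k}+\int_0^\infty|\xi_{k-1}|$, with $\xi_0=0$, and then
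\[
\big|\xi_k(t)-e^{-\delta^k\omega^m_kt}\xi_k(0)\big|\le\delta^kq^2\int_0^\infty|\xi_{k-1}|\le q^2\sum_{i<k}\delta^{k-i}.
\]
So $x_k(t)$ stays within $O(\delta)$ of the segment between $z^0_k$ and $z^1_k$, and (T1) holds for a small rational $\delta$.

Both (T1) and (T2) survive small changes of the two matrices when $z^0,z^1$ are kept fixed. For (T1) this is because, by \eqref{eq:contr}, the trajectories change little uniformly in time. Let $\delta'>0$ be a small rational. For $\Gen$ put $A^\circ=\delta'Q^0$ and $\Delta^m=Q^m$. All matrices in (T0) are then nonzero nonnegative combinations of $Q^0$ and $Q^1$. Such a combination has coupling at most $\gamma$, and its ratios $A_{ij}/A_{jj}$ lie between those of $Q^0$ and $Q^1$. For the passive classes put
\[
A^\circ=Q^0+\delta'\begin{pmatrix}1&-1\\0&0\end{pmatrix},\qquad\Delta^m=Q^m-Q^0 .
\]
The extra term makes the wall conduct in both directions. Here $\Delta^0=0$, and $\Delta^1$ only increases the leak of $x_1$. The coupling is at most $\gamma$ for small $\delta'$, and the leak ratio of $A^0,A^1$ is $q^2$. So (T0) holds.\qed
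\end{proof}

Fix this trap. All inputs below are piecewise constant.

\begin{lemma}\label{lem:spring}
There are rational constants $T\ge1$, $R_0\ge2$ and $0<\eta<\min(p,1-p,\frac13)$ such that the following hold for every integer $R\ge R_0$.
\begin{enumerate}
\item[(a)] Suppose that the trap starts at $z^0$ and is always in one of its two modes, each of which is held for time at least $RT$. Then it stays in a fixed compact subset of the interior of $S$.
\item[(b)] Suppose that on each of the $R$ equal parts of $[0,T]$ the averages of $w_0$ and $w_1$ are within $3\eta$ of $1-p$ and $p$, respectively. Then no trajectory of \eqref{eq:trap} stays in $S_\theta$ throughout $[0,T]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Here $\lambda$ is the least leak of $A^0$ and $A^1$.

(a) Let the two trajectories of (T1) have distance at least $2\delta_1>0$ from the boundary of $S$. Take $R_0$ with $e^{-\lambda R_0}\le\delta_1$. Suppose that mode $m$ begins within $\delta_1$ of $z^{1-m}$. By \eqref{eq:contr}, the state stays within $\delta_1$ of the trajectory from (T1), and it is within $\delta_1$ of $z^m$ when the mode ends. The claim follows by induction. An initial stay in mode $0$ does not move the state.

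(b) Suppose that $x$ stays in $S_\theta$. Let $(p_0,p_1)=(1-p,p)$ and $A^*=p_0A^0+p_1A^1$. Then
\[
\dot x=-A^*(x-x^*)+g,\qquad g=\sum_m(w_m-p_m)(b^m-\Delta^mx).
\]
The implied constants below depend only on the trap and on $\theta$. The integral of $w_m\ge0$ over one part is at most $2T/R$. Hence, within a part, $x$ varies by $O(T/R)$ and $\int\norm g=O(T/R)$. Replacing $x$ by its value at the start of the part shows that the integral of $g$ over the whole part is $O(\eta T/R+T^2/R^2)$. So $G(t)=\int_0^tg$ is $O(\eta T+T^2/R)$ on $[0,T]$. The function $\xi=x-x^*-G$ satisfies $\dot\xi=-A^*\xi-A^*G$, and \eqref{eq:contr} gives
\[
\norm{x(T)-x^*}=O\big(e^{-\lambda T}+\eta T+T^2/R\big).
\]
Choose first $T$ large, and then $\eta$ small and $R_0$ large, so that this is less than $\mathrm{dist}(x^*,S_\theta)$. This contradicts $x(T)\in S_\theta$.\qed
\end{proof}

\subsection{Assembling a system}\label{app:assemble}

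Suppose that we are given $D$ devices with sets of settings $M_d$. We define signals $\mu_d(c)$ for $c\in M_d$ as follows.
\begin{itemize}
\item For $\Imp$, a mode is a tuple of settings. The signal $\mu_d(c)$ is $1$ if device $d$ has setting $c$, and $0$ otherwise.
\item For $\Gen$ and $\Pas$, a mode is a single pair $(d,c)$. The signal $\mu_d(c)$ is $D$ in this mode and $0$ in all others.
\end{itemize}
An {\em event} is a device $d$ together with a set $E\subseteq M_d$, and its signal is $\mu_d(E)=\sum_{c\in E}\mu_d(c)$. The {\em mass} of the event in a time interval $W$ is the average of this signal over $W$. We write $\mu^W$ for the average of $\mu$ over $W$. The system is a disjoint union of components of two kinds.

A {\em trap of scale $\ell$} for the event $(d,E)$ is a copy of \eqref{eq:trap} with $w_1=\mu_d(E)$ and $w_0=\mu_d(M_d\setminus E)$, whose right-hand side is multiplied by $T/\ell$. It starts at $z^0$. Lemma~\ref{lem:spring}(a) applies to it when its modes are held for time at least $R\ell$, and Lemma~\ref{lem:spring}(b) applies to every interval of length $\ell$.

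A {\em monitor of scale $\ell$} for an affine equation $\varphi(\mu)=0$ is a single variable that starts at $\frac12$ and obeys
\[
\dot x=\big(\tfrac12+K\varphi(\mu)-x\big)/\ell,\qquad K=3(1+\theta)/\eps ,
\]
where $\eps>0$ is a constant chosen later. It has two properties.
\begin{enumerate}
\item[(M1)] If $x$ stays in $[-\theta,1+\theta]$ during an interval $W$ of length at least $\ell$, then $|\varphi(\mu^W)|\le\eps$. Indeed, averaging the equation over $W$ gives $K|\varphi(\mu^W)|\le(1+2\theta)+(\frac12+\theta)$.
\item[(M2)] If $|\int_0^t\varphi(\mu)|\le B$ for all $t$, then $|x-\frac12|\le2KB/\ell$ at all times. Indeed, with $G=\frac K\ell\int_0^t\varphi(\mu)$, the function $\xi=x-\frac12-G$ obeys $\dot\xi=-(\xi+G)/\ell$, so $|\xi|\le\sup|G|$.
\end{enumerate}

By (T0), any such system belongs to the chosen class. All right-hand sides are affine in $\mu$. So in the explicit system, giving frequency $1/D$ to each of the modes $(d,c_d)$ reproduces the dynamics of the implicit mode $(c_1,\dots,c_D)$. Suppose that a periodic controller with rational delays keeps the implicit system in a compact subset of the interior of $S$. Then Lemma~\ref{lem:avg}, with a small $s$ that divides all the delays, gives a safe periodic controller for the explicit system. It therefore suffices to describe safe controllers in the implicit form.

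\subsection{The interactive proof}

Let $F$ be a fixed finite field. A {\em transcript} is a sequence $(g_0,r_1,g_1,\dots,r_n,g_n)$ of {\em challenges} $r_j\in F$ and {\em messages} $g_j\in F^4$. Its {\em $j$-prefix} is the part up to and including $g_j$. In a circuit over $F$, a gate may be any function of at most two inputs.

\begin{proposition}[\cite{Sha92,She92}]\label{prop:ip}
From $\psi$ one can compute in polynomial time a number $n\ge1$ and a circuit over $F$ that accepts or rejects transcripts, such that the following hold.
\begin{enumerate}
\item[(a)] If $\psi$ is true, there are functions $g_j(r_1,\dots,r_j)$ that make the circuit accept for all challenges.
\item[(b)] If $\psi$ is false, some prefixes can be marked as {\em doomed} so that all $0$-prefixes are doomed and all doomed $n$-prefixes are rejected. Moreover, each doomed $(j-1)$-prefix has at most three {\em lucky} values, and all its extensions to a $j$-prefix in which $r_j$ is not lucky are doomed.
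\end{enumerate}
\end{proposition}
\begin{proof}
We recall the protocol in order to justify the constant three. Put $\psi$ in prenex form with a CNF matrix. Replace the occurrences of each variable $v$ by fresh innermost existential variables $v_1,\dots,v_k$, and add the clauses $v\to v_1$, $v_1\to v_2$, \dots, $v_k\to v$. Now every variable occurs at most three times. Let $P_n$ be the product of the usual polynomials of the clauses. Obtain $P_{j-1}$ from $P_j$ by one of the operations
\[
P|_{v=0}\,P|_{v=1},\qquad1-(1-P|_{v=0})(1-P|_{v=1}),\qquad(1-v)P|_{v=0}+vP|_{v=1}.
\]
The first two eliminate the quantifiers, from the innermost outwards. The third is applied to all remaining variables before each elimination. Every $P_j$ has degree at most three in each variable, and $P_0$ is the truth value of $\psi$.

Before round $j$ the verifier holds a claimed value of $P_{j-1}$ at a current point. The first claim is $P_0=1$. The message $g_{j-1}$ is read as a polynomial of degree at most three, which should be $P_j$ as a function of $v$ at the current point. The $j$-th check is that applying the operation to $g_{j-1}$ gives the claimed value. The verifier then sets $v$ to $r_j$ and takes $g_{j-1}(r_j)$ as the claim about $P_j$. It accepts if all checks pass and the claim about $P_n$ is correct. The message $g_n$ is ignored.

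Sending the true polynomials proves (a). For (b), call a $j$-prefix doomed if one of the first $j$ checks fails or the claim about $P_j$ is false. If the claim about $P_{j-1}$ is false and the $j$-th check passes, then $g_{j-1}$ is not the true polynomial. It then agrees with the true one at no more than three points.\qed
\end{proof}

We also use {\em fingerprints} of prefixes, as in \cite{AGHP92}. For prefixes $(y_1,\dots,y_\nu)\in F^\nu$, take an extension field $F'$ of $F$ with $\nu|F|\le|F'|\le\nu|F|^2$. Each pair of an element $\zeta\in F'$ and an $F$-linear map $\chi:F'\to F$ gives the fingerprint $\chi(\sum_iy_i\zeta^{i-1})$. There are polynomially many fingerprints, and each is a linear function of the prefix. For two distinct prefixes, the sums agree for at most a $1/|F|$ fraction of the $\zeta$. Distinct sums have the same image for a $1/|F|$ fraction of the $\chi$. So distinct prefixes agree on at most a $2/|F|$ fraction of the fingerprints.

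\subsection{The reduction}

We choose constants in the following order. Let $\eps=\eta/2$ and $L=\lceil1/\eta\rceil$. Let $F$ be a field with $|F|\ge4L^2/\eps$. Let $R$ be a multiple of $|F|$ with $R\ge\max(R_0,8K|F|)$.

Form one circuit that takes a transcript, computes all fingerprints of all its prefixes, each on a wire of its own, and runs the verifier. For $j<n$, let $X_j$ consist of the input wires of the $j$-prefix and the wires used to compute the fingerprints of the $i$-prefixes for $i\le j$. Let $X_n$ be the set of all wires. The {\em constraints} say that each gate is evaluated correctly and that the verifier accepts. Each constraint involves at most three wires. An assignment $X_j\to F$ is {\em valid} if it satisfies all constraints whose wires lie in $X_j$.

The devices are the nonempty sets $U$ of at most $L+3$ wires, and the settings of $U$ are the assignments in $F^U$. The number $N_E$ of events is polynomial in the size of $\psi$. Define
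\[
J=\Big\lceil\frac{8N_ER}{\eps\eta^2}\Big\rceil,\qquad \ell_{j,i}=R^{-j(J+2)-i}\quad(0\le j\le n,\ 0\le i\le J).
\]
For each $j$, each $i<J$ and each event on a device $U\subseteq X_j$, the system has a trap of scale $\ell_{j,i}$. It has monitors of scale $\ell_{n,J}$ for the following equations:
\begin{enumerate}
\item[(C1)] $\mu_U(F^U)=1$ for every device $U$;
\item[(C2)] $\mu_U(E)=\mu_{U'}(E')$ for all devices $U\subseteq U'$ and all $E\subseteq F^U$, where $E'=\{a\in F^{U'}:a|_U\in E\}$ is the {\em lift} of $E$;
\item[(C3)] $\mu_U(E)=0$ whenever $U$ is the set of wires of a constraint and $E$ is the set of assignments that violate it.
\end{enumerate}
Finally, for $1\le j\le n$ it has monitors of scale $\ell_{j-1,J}$ for the equations
\begin{enumerate}
\item[(C4)] $\mu_{\{h,r_j\}}(E\times Z)=\mu_{\{h\}}(E)\,|Z|/|F|$ for every fingerprint wire $h$ of the $(j-1)$-prefix and all $E,Z\subseteq F$.
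\end{enumerate}
In each case $\varphi$ is the difference of the two sides. There are polynomially many components, and all numbers have polynomially many bits.

\subsection{The formula is true}

Let $\tau_j=R\ell_{j,0}$. For $j\ge1$ we have $\ell_{j-1,J}=R\tau_j$, and $|F|\tau_j$ divides $\tau_{j-1}$. Let the challenge $r_j$ run cyclically through $F$, changing at the multiples of $\tau_j$. At each time, compute the messages as in Proposition~\ref{prop:ip}(a), evaluate the circuit, and set each device to the values of its wires. This controller is periodic.

The wires in $X_j$ change only at multiples of $\tau_j$, and $\tau_j\ge R\ell_{j,i}$. So Lemma~\ref{lem:spring}(a) applies to every trap. Equations (C1)--(C3) hold at all times, so their monitors stay at $\frac12$. For (C4) we have $|\varphi|\le1$. During each cycle of $r_j$ the wire $h$ is constant, so $\varphi$ integrates to zero over the cycle. By (M2), the monitor stays within $2K|F|\tau_j/(R\tau_j)\le\frac14$ of $\frac12$. The state thus remains in a compact subset of the interior of $S$, which proves part (a) of the theorem.

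\subsection{The formula is false}

Suppose, for a contradiction, that $\psi$ is false and that some trajectory stays in $S_\theta$ during an interval of length $1=\ell_{0,0}$. Divide this interval into $R$ equal {\em children}, divide these again, and continue down to length $\ell_{n,J}$. We call all the resulting intervals, including the first, {\em cells}. By (M1), the masses in every cell satisfy (C1)--(C3) up to an error of $\eps$. In particular, they lie in $[0,2]$.

Call a cell {\em $j$-sharp} if no event on a device $U\subseteq X_j$ has its mass in $[p-\eta,p+\eta]$. We find sharp cells by the energy-increment argument familiar from regularity lemmas.

\begin{lemma}\label{lem:sharp}
Let $\Phi$ be the mean of the masses of a fixed nonempty family of events. Every cell $W$ of length at least $\ell_{j,0}$ contains a $j$-sharp cell $W'$ of length at least $\ell_{j,J}$ with $\Phi(W')\ge\Phi(W)-\eps$.
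\end{lemma}
\begin{proof}
Pick a time in $W$ uniformly at random. For $0\le i\le J$, let $v_i\in[0,2]^{N_E}$ list the masses of all events in the cell of length $\ell_{j,i}$ that contains this time. This is a martingale, so its increments are orthogonal, and
\[
\sum_{i<J}\mathbb E\,\norm{v_{i+1}-v_i}_2^2=\mathbb E\,\norm{v_J-v_0}_2^2\le4N_E .
\]
Fix $i<J$ whose term is at most $4N_E/J$. Call a cell of length $\ell_{j,i}$ in $W$ {\em steady} if the mass of every event in each of its children is within $\eta$ of its mass in the cell. Conditioned on an unsteady cell, the expected squared increment is at least $\eta^2/R$. So the fraction of unsteady cells is at most $4N_ER/(J\eta^2)\le\eps/2$. Now $\Phi(W)$ is the mean of $\Phi$ over the cells of length $\ell_{j,i}$ in $W$, and $0\le\Phi\le2$. Hence some steady cell $W'$ has $\Phi(W')\ge\Phi(W)-\eps$.

Suppose that an event on a device $U\subseteq X_j$ had mass within $\eta$ of $p$ in $W'$. In each child its mass would be within $2\eta$ of $p$. By (C1), the mass of its complement would be within $3\eta$ of $1-p$. By Lemma~\ref{lem:spring}(b), its trap of scale $\ell_{j,i}$ would leave $S_\theta$ during $W'$. So $W'$ is $j$-sharp.\qed
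\end{proof}

\begin{lemma}\label{lem:list}
For every $j$-sharp cell there are a set $\mathcal L$ of at most $L$ valid assignments $X_j\to F$ and an upward-closed family of subsets of $\mathcal L$, called {\em heavy}, with the following properties. The set $\mathcal L$ is heavy and the empty set is not. An event on at most three wires of $X_j$ has mass greater than $p+\eta$ if the members of $\mathcal L$ that satisfy it form a heavy set, and mass less than $p-\eta$ otherwise.
\end{lemma}
\begin{proof}
All devices in this proof are subsets of $X_j$. Call an event {\em large} if its mass exceeds $p$. By sharpness and (C2), an event is large if and only if its lift is. The empty event is not large, and $F^U$ is large by (C1).

Call $a\in F^U$ {\em pivotal} if, for some $E\subseteq F^U$, the event $E\cup\{a\}$ is large and $E$ is not. Let $\Piv(U)$ be the set of pivotal settings. By sharpness each of them has mass greater than $2\eta$, so $|\Piv(U)|\le L$. Adding or removing a setting that is not pivotal never affects largeness. Therefore
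\begin{equation}\label{eq:junta}
\text{whether $E\subseteq F^U$ is large depends only on $E\cap\Piv(U)$.}
\end{equation}

Let $U\subseteq U'$ be devices. We claim that every member of $\Piv(U)$ is the restriction of a member of $\Piv(U')$. Indeed, if no extension of $a\in F^U$ is pivotal, then by \eqref{eq:junta} the lifts of $E$ and $E\cup\{a\}$ are both large or both not large, for every $E$. So $a$ is not pivotal.

We also claim that, if restriction to $U$ is injective on $\Piv(U')$, then it maps $\Piv(U')$ bijectively onto $\Piv(U)$. Indeed, let $a'\in\Piv(U')$. By \eqref{eq:junta} it has a witness $E'\subseteq\Piv(U')$. Let $a$ and $E$ be the restrictions of $a'$ and $E'$ to $U$. The lifts of $E$ and $E\cup\{a\}$ meet $\Piv(U')$ in $E'$ and $E'\cup\{a'\}$, respectively. So $a$ is pivotal.

Take a device with the greatest number of pivotal settings. Any $L$ distinct strings can be told apart on at most $L$ positions. By the second claim, the maximum is therefore attained at a device $U_0$ with $|U_0|\le L$. For every device $U\supseteq U_0$, the first claim and maximality show that restriction is a bijection from $\Piv(U)$ to $\Piv(U_0)$. Let $a_U$ be the preimage of $a\in\Piv(U_0)$. By the second claim, $a_{U'}|_U=a_U$ whenever $U_0\subseteq U\subseteq U'$. So the formula $\alpha(v)=a_{U_0\cup\{v\}}(v)$ defines an assignment $\alpha:X_j\to F$ with $\alpha|_U=a_U$ for all devices $U\supseteq U_0$. Let $\mathcal L$ consist of these assignments, one for each $a\in\Piv(U_0)$.

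Each $\alpha\in\mathcal L$ is valid. To see this, let $U$ be the union of $U_0$ and the wires of a constraint within $X_j$. The setting $\alpha|_U$ has mass greater than $2\eta$. By (C2) and (C3), the settings of $U$ that violate the constraint have total mass at most $2\eps=\eta$.

Call $\mathcal K\subseteq\mathcal L$ heavy if the event $\{\alpha|_{U_0}:\alpha\in\mathcal K\}$ is large. This family is upward closed and excludes the empty set. It contains $\mathcal L$ by \eqref{eq:junta}. Finally, let $E$ be an event on at most three wires, let $U$ be the union of these wires and $U_0$, and let $\mathcal K$ be the set of members of $\mathcal L$ that satisfy $E$. The lifts to $U$ of $E$ and of $\{\alpha|_{U_0}:\alpha\in\mathcal K\}$ contain the same pivotal settings. So $E$ is large if and only if $\mathcal K$ is heavy, and sharpness gives the stated bounds.\qed
\end{proof}

Call an assignment $X_j\to F$ doomed if its $j$-prefix is. We prove the following by induction on $j=0,\dots,n$.
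\begin{quote}
There is a $j$-sharp cell $W_j$ of length at least $\ell_{j,J}$, with a list $\mathcal L_j$ as in Lemma~\ref{lem:list}, whose doomed members form a heavy set.
\end{quote}
For $j=0$, apply Lemma~\ref{lem:sharp} to the whole interval with any $\Phi$. All members of $\mathcal L_0$ are doomed, and $\mathcal L_0$ is heavy.

Let $j\ge1$, and let $\mathcal D$ be the heavy set of doomed members of $\mathcal L_{j-1}$. Let $Z\subseteq F$ be the set of values that are lucky for no member of $\mathcal D$. Then $|Z|/|F|\ge1-3L/|F|\ge1-\eps$. For each fingerprint wire $h$ of the $(j-1)$-prefix, let $E_h=\{\alpha(h):\alpha\in\mathcal D\}$. Let $\Phi$ be the mean over these wires $h$ of the mass of the event
\begin{equation}\label{eq:event}
h\in E_h\ \text{ and }\ r_j\in Z .
\end{equation}
Every member of $\mathcal D$ satisfies the event $h\in E_h$, so this event has mass greater than $p+\eta$ in $W_{j-1}$. That cell is long enough for (M1) to apply to (C4). Hence
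\[
\Phi(W_{j-1})>(p+\eta)(1-\eps)-\eps\ge p+\eta-2\eps .
\]
By Lemma~\ref{lem:sharp}, there is a $j$-sharp cell $W_j\subseteq W_{j-1}$ of length at least $\ell_{j,J}$ with
\begin{equation}\label{eq:phi}
\Phi(W_j)>p+\eta-3\eps=p-\eta+\eps .
\end{equation}

Let $\mathcal L_j$ be its list, and suppose that the doomed members of $\mathcal L_j$ do not form a heavy set. Call $h$ {\em ambiguous} if $\alpha(h)=\beta(h)$ for some $\alpha\in\mathcal D$ and $\beta\in\mathcal L_j$ with different $(j-1)$-prefixes. Valid assignments compute their fingerprints correctly. So at most a fraction $2L^2/|F|\le\eps/2$ of the wires $h$ are ambiguous.

Let $h$ be unambiguous and let $\beta\in\mathcal L_j$ satisfy \eqref{eq:event}. Then $\beta$ has the same $(j-1)$-prefix as some $\alpha\in\mathcal D$, and its challenge $r_j$ is not lucky for that prefix. So $\beta$ is doomed. As the heavy sets are upward closed, the members of $\mathcal L_j$ that satisfy \eqref{eq:event} do not form a heavy set. By Lemma~\ref{lem:list}, the event \eqref{eq:event} has mass less than $p-\eta$ in $W_j$. For ambiguous $h$ its mass is at most $2$. Altogether $\Phi(W_j)\le p-\eta+\eps$, which contradicts \eqref{eq:phi}. This completes the induction.

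Heavy sets are nonempty, so $\mathcal L_n$ contains a doomed assignment. It is valid, so the verifier accepts its transcript. This contradicts Proposition~\ref{prop:ip}(b) and proves part (b) of the theorem. The remaining claims of the theorem hold because the only interactions are those inside the traps of Lemma~\ref{lem:trap}.\qed

\section{Proof of Theorem~\ref{thm:np}}
\label{app:np}

An instance of Label Cover is a bipartite graph whose left vertices all have the same positive degree, with a map $\phi_{vw}:\Sigma\to\Sigma$ on each edge. A labelling of the vertices satisfies the edge $vw$ if $\phi_{vw}$ maps the label of the left vertex $v$ to the label of $w$. For every $\delta>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those where no labelling satisfies more than a $\delta$ fraction of the edges \cite{ALMSS98,Raz98}.

Increase $\theta$ slightly to a rational below $\theta^*$, and use the components of Appendix~\ref{app:assemble} with $R=\lceil R_0\rceil$, $\eps=\eta^2/(2R)$ and $\delta=\eps/(4R)$. The devices are the vertices, and their settings are the labels. There is a trap of scale $1$ for every event on a left vertex. There are monitors of scale $1/R$ for the equations $\mu_u(\Sigma)=1$, for all vertices $u$, and $\mu_v(\phi_{vw}^{-1}(c))=\mu_w(c)$, for all edges $vw$ and labels $c$. All coefficients have constant denominators and are $O(D)$ in absolute value.

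If there is a satisfying labelling, holding it forever keeps the state in a compact subset of the interior of $S$, by Lemma~\ref{lem:spring}(a) and (M2). So a feasible safe controller exists.

Now suppose that no labelling satisfies more than a $\delta$ fraction of the edges, and that a trajectory stays in $S_\theta$ during an interval of length $1$. Split the interval into $R$ equal parts. In each part the monitored equations hold up to $\eps$. Call a left vertex {\em peaked} in a part if one of its labels has mass at least $2\eps$ there. Give each peaked vertex such a label. Give each right vertex a uniformly random label among those of mass at least $\eps$, if there are any; there are at most $2/\eps$ of them. Every edge at a peaked vertex is then satisfied with probability at least $\eps/2$. So in each part at most a fraction $2\delta/\eps=1/(2R)$ of the left vertices are peaked, and some left vertex $v$ is peaked in no part.

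Form $E\subseteq\Sigma$ by including each label independently with probability $p$. In each part, the mass of $(v,E)$ has mean within $\eps$ of $p$ and variance at most $\frac14\cdot2\eps\cdot2=\eps$. By Chebyshev's inequality, it deviates from its mean by more than $\eta$ with probability at most $1/(2R)$. Hence for some $E$ the masses of $E$ and of its complement are within $3\eta$ of $p$ and $1-p$ in all $R$ parts. This contradicts Lemma~\ref{lem:spring}(b). So every controller has long-run overshoot at least the increased value of $\theta$.\qed

\end{document}
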